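# Weak Spatial Mixing for Δ-Colorings on Trees of Maximum Degree Δ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak spatial mixing (WSM) for $q$-colorings of the infinite $(d+1)$-regular tree holds when $q\ge d+2$. It fails when $q\le d+1$, because distant vertices can then freeze the root. We take the critical value $q=d+1\ge3$ and determine exactly which subtrees have WSM. A subtree has WSM if and only if every function of finite Dirichlet energy supported on it tends to zero at infinity. In particular, WSM can fail although no vertex can be frozen from far away. The proof shows that an effective conductance determines, up to absolute constant factors, how close to frozen a marginal can be. We combine this with a recent potential function of Wu, Xu and Yang. For $q=d+1\ge 3$ we also prove that the regular tree has only one automorphism-invariant Gibbs measure. Finally, we extend the Bandyopadhyay–Gamarnik formula for the exponential order of the number of $q$-colorings of large-girth graphs from maximum degree $q-1$ to maximum degree $q$.

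## 1 Introduction

Color the complete $d$-ary tree with $q=d+1$ colors. If the children of every internal vertex receive distinct colors, then the leaves force the color of the root, however tall the tree is. Now cut off some branches. A vertex that has lost a child is no longer forced, and neither are its ancestors. Does the root now forget the leaves? If it does not, how much of the tree has to be cut?

These are questions about weak spatial mixing (WSM), or equivalently uniqueness of the Gibbs measure, on subtrees of the $(d+1)$-regular tree $\mathbb T_d$. Jonasson [Jon] proved WSM for $q\ge d+2$. Efthymiou, Galanis, Hayes, Štefankovič and Vigoda [EGHSV] proved strong spatial mixing, in which internal vertices may also be fixed, on all finite subtrees when $q\ge1.59d+O(1)$. Chen, Liu, Mani and Moitra [CLMM] improved this to $q\ge d+4$, and D'Ambrosio has announced $q\geq d+2$ (as reported in [Dist]). Wu, Xu and Yang [WXY] recently found the uniqueness threshold of the antiferromagnetic Potts model on $\mathbb T_d$. The only exception to their threshold formula is proper colorings with $q=d+1$.

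This value is also singled out by the account of the thresholds in [EGHSV]. Freezing is possible for $q\le d+1$, but the multiple semi-translation invariant Gibbs measures of Brightwell and Winkler [BW] require $q\le d$. One might therefore guess that freezing is the only obstruction at $q=d+1$. Our main result gives the exact obstruction and shows that this guess is wrong. **Throughout the paper, $d\ge2$ and $q=d+1$.**

**Theorem 1** (Informal version of Theorem 7). *WSM holds on a subtree $T$ of $\mathbb T_d$ if and only if every real function $\varphi$ on $\mathbb T_d$ that vanishes off $T$ and satisfies $\sum_{uv\in E(\mathbb T_d)}(\varphi(u)-\varphi(v))^2<\infty$ tends to zero at infinity.*

Every tree of maximum degree at most $q$ embeds in $\mathbb T_d$, so the theorem covers all such trees. The criterion is easy to apply. Fix a root $\rho\in T$ and measure levels from it.

**Corollary 2.**

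*(a) If $T$ has $o(d^\ell)$ vertices at level $\ell$, then WSM holds on $T$.*

*(b) Let $1\le\ell_1<\ell_2<\cdots$. Start from $\mathbb T_d$. For $k=1,2,\dots$ and each remaining vertex at level $\ell_k$, delete one of its descendants at level $\ell_{k+1}$, together with everything below it. WSM holds on the resulting tree if and only if*
$$\sum_k\frac{d^{\ell_k}}{\ell_{k+1}-\ell_k}=\infty .$$
*In either case, for each vertex $v$ and all large $h$, no boundary condition at distance $h$ excludes any color at $v$.*

For example, the gaps $\ell_{k+1}-\ell_k=kd^{\ell_k}$ give WSM and the gaps $k^2d^{\ell_k}$ do not. Both trees have $\Theta(d^\ell)$ vertices at level $\ell$.

Our estimates have two further consequences. Brightwell and Winkler [BW] showed that at $q=d+1$ there is only one semi-translation invariant Gibbs measure that is *simple*, meaning a tree-indexed Markov chain. We remove this assumption.

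**Theorem 3.** *Exactly one Gibbs measure for $(d+1)$-colorings of $\mathbb T_d$ is invariant under all parity-preserving automorphisms.*

Let $Z(G)$ be the number of proper $q$-colorings of $G$. Bandyopadhyay and Gamarnik [BG] proved the following for maximum degree at most $q-1$, using Jonasson's theorem. We obtain it at degree $q$, where uniqueness fails.

**Theorem 4.** *For every $q\geq 3$ and $\delta>0$ there is a $g$ such that every graph $G$ with $n$ vertices, $m$ edges, maximum degree at most $q$ and girth at least $g$ satisfies*
$$\big|\log Z(G)-n\log q-m\log(1-1/q)\big|\le\delta n .$$

For $q=3$ the degree cannot be raised further, since a bipartite $4$-regular graph has at least $2^{n/2}>(4/3)^n$ colorings.

Two earlier ideas are essential here. Comparing a tree recursion with the recursion for a capacity is the method of Pemantle and Peres [PP] for the critical Ising model. They work near the symmetric fixed point and obtain a capacity of the boundary of the tree. We work near the frozen states and obtain the conductance to the vertices that are *absent* from the tree. Convergence away from the frozen states comes from [WXY]; see Lemma 11. Our results concern weak spatial mixing only, and we make no claim about fixing internal vertices.

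Section 2 states the main theorem formally, and Section 3 reduces it to three lemmas. These are proved in Sections 4 and 5. Sections 6 and 7 complete the proofs.

## 2 Definitions

Let $T$ be a connected subgraph of $\mathbb T_d$. A *Gibbs measure* on $T$ is a distribution on proper $q$-colorings such that every finite set of vertices, given the colors outside it, is colored uniformly among the proper extensions. One example is the *free measure*, whose restriction to every finite subtree is uniform.

**Definition 5.** For $v\in T$, take a uniform proper coloring $\sigma$ of the ball of radius $h$ around $v$ in $T$. Let $I_h(v)$ be the maximum of $|\Pr(\sigma_v=c\mid\tau)-1/q|$ over colors $c$ and extendible assignments $\tau$ to the vertices at distance $h$. We say that $T$ has *WSM* if $I_h(v)\to0$ as $h\to\infty$, for every $v\in T$.

Consider a directed edge $e=(u,v)$ of $\mathbb T_d$ with $u\in T$. It is *missing* if $v\notin T$. Its *children* $e_1,\dots,e_d$ are the edges $(v,w)$ with $w\ne u$. Its *branch* consists of $e$ and all its descendants. The *energy* of a function $\varphi$ on a set of edges is the sum of $(\varphi(a)-\varphi(b))^2$ over the edges $ab$ in that set.

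**Definition 6.** Let $C_h(e)$ be the least energy, on $e$ and its first $h$ generations of descendants, of a function that equals $1$ at $u$ and vanishes off $T$. This is nondecreasing in $h$. Put $C(e)=\lim_hC_h(e)$.

Thus $C(e)$ is the effective conductance, within the branch, between $u$ and the vertices absent from $T$. A missing edge has $C_h(e)=1$ for all $h$. For any other edge, minimizing over the value at $v$ gives
$$C_0(e)=0,\qquad C_h(e)=\frac{S}{1+S},\quad\text{where } S=\sum_{i=1}^dC_{h-1}(e_i). \tag{1}$$
By induction, $C_h(e)\ge1/(h+1)$ whenever a missing edge occurs within $h$ generations of $e$.

**Theorem 7.** *Let $q=d+1\ge3$. For a subtree $T$ of $\mathbb T_d$, the following are equivalent.*

1. *$T$ has a unique Gibbs measure.*
2. *$T$ has WSM.*
3. *Every finite-energy function on $\mathbb T_d$ that vanishes off $T$ tends to zero at infinity.*
4. *$\inf_eC(e)>0$, where $e$ ranges over directed edges with tail in $T$.*

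## 3 Proof Approach

Let $e=(u,v)$ be an edge of $T$. Delete it, and root the component of $v$ at $v$. Let $M_h(e)$ be the set of marginal distributions at $v$ that arise from fixing the colors at depth $h$. Every such assignment is extendible, since each vertex has fewer than $q$ children. The set $M_h(e)$ is invariant under permutations of the colors, and $M_0(e)$ consists of the point masses. For a missing edge, let $M_h(e)$ contain only the uniform vector.

The marginals obey the belief propagation recursion. For probability vectors $x_1,\dots,x_d$, define
$$f_c(x_1,\dots,x_d)=\frac{a_c}{\sum_{b}a_b},\qquad a_c=\prod_{i=1}^d(1-x_{i,c}).$$
If $X_i\sim x_i$ are independent, then $a_c$ is the probability that no $X_i$ equals $c$, so $\sum_ba_b\ge1$. A uniform input has no effect on $f$. Hence, for $h\geq1$ and $e$ not missing,
$$M_h(e)=f\big(M_{h-1}(e_1)\times\dots\times M_{h-1}(e_d)\big).$$

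Similarly, let $U$ be a finite subtree of $T$, and fix the colors at distance $h+1$ from $U$. A proper coloring $\sigma$ of $U$ then has conditional probability proportional to
$$\prod_{e=(u,v):\ u\in U,\ v\notin U}\big(1-x_e(\sigma_u)\big),\qquad\text{for some } x_e\in M_h(e). \tag{2}$$

The analysis of [EGHSV] sorts the children of a vertex into frozen and non-frozen ones. At the critical value we need to measure how far from frozen a marginal is. We use
$$\varepsilon(x)=1-\max_cx_c .$$
The following estimate is the core of the paper. Its constants do not depend on $d$.

**Theorem 8.** *For every subtree $T$, every directed edge $e$ with tail in $T$, and every $h\ge0$,*
$$\tfrac14\,C_h(e)\le\min_{x\in M_h(e)}\varepsilon(x)\le2\,C_h(e).$$

### 3.1 The three main lemmas

The first two lemmas say that $\varepsilon$ behaves like a conductance. The children add in parallel, and the parent contributes a bounded resistance in series. In both lemmas, $x_1,\dots,x_d$ are probability vectors and $S=\sum_i\varepsilon(x_i)$.

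**Lemma 9.** *We have $\varepsilon(f(x_1,\dots,x_d))\ge S/(1+4S)$.*

**Lemma 10.** *The entries of each $x_i$ can be permuted so that $\varepsilon(f(x_1,\dots,x_d))\le S/(1+S/2)$.*

It is important that both bounds have slope exactly $1$ at $S=0$, since any other constant would compound over the levels of the tree.

The third lemma handles marginals that stay away from the point masses. It follows from Sections 2–4 of [WXY]. A *$k$-fold iterate* of $f$ is the result of running $f$ up a complete $d$-ary tree of height $k$.

**Lemma 11** (Wu, Xu and Yang). *For all $\varepsilon_0,\delta>0$ there is a $k_0$ with the following property. If $k\ge k_0$ and all $d^k$ inputs satisfy $\varepsilon\ge\varepsilon_0$, then every entry of the $k$-fold iterate is within $\delta$ of $1/q$.*

*Proof of Theorem 8.* For a missing edge, $C_h(e)=1$ and $\varepsilon=d/q$. For any other edge, all three quantities vanish at $h=0$. For the inductive step, let $S$ be as in (1).

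Every choice of inputs has $\sum_i\varepsilon(x_i)\ge S/4$. By Lemma 9, the output has $\varepsilon\ge (S/4)/(1+S)=C_h(e)/4$.

Some choice of inputs has $\sum_i\varepsilon(x_i)\le2S$, and we may permute each input separately. By Lemma 10, some output has $\varepsilon\le2S/(1+S)=2C_h(e)$. ∎

## 4 Nearly frozen marginals: proof of Lemmas 9 and 10

Write $\varepsilon_i=\varepsilon(x_i)$.

*Proof of Lemma 9.* Fix a color $c$ and let $R=\sum_{b\ne c}a_b$. Since $a_c\le1$, we have $1-f_c\ge R/(1+R)$. So it suffices to show that $R\ge S/(1+3S)$.

Suppose first that $S\le1/2$. Let $c_i$ be a most likely color of $x_i$, so that $x_{i,b}\le\varepsilon_i$ for $b\ne c_i$. If some $b\ne c$ is not among the $c_i$, then $R\ge a_b\ge1-S$. Otherwise $c_1,\dots,c_d$ are exactly the $d$ colors other than $c$, and $a_{c_i}\ge\varepsilon_i(1-S)$ for each $i$. In both cases,
$$R\ge S(1-S)\ge \frac S{1+2S}.$$

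Now suppose that $S>1/2$. Let $X=(X_1,\dots,X_d)$ have independent coordinates $X_i\sim x_i$. Let $\mathcal P$ be the set of orderings of $[q]\setminus\{c\}$, and let $p=\Pr(X\in\mathcal P)$. A tuple outside $\mathcal P$ omits some color other than $c$, so $R\ge1-p$.

Let $X^{(i)}$ be $X$ with coordinate $i$ resampled. Given $X$, this coordinate changes with probability at least $\varepsilon_i$. Changing one coordinate of a tuple in $\mathcal P$ takes it out of $\mathcal P$. Since $(X,X^{(i)})$ is exchangeable,
$$pS\le\sum_i\Pr\big(X\in\mathcal P,\ X^{(i)}\notin\mathcal P\big)=\sum_i\Pr\big(X\notin\mathcal P,\ X^{(i)}\in\mathcal P\big)\le2(1-p).$$
For the last step, a tuple outside $\mathcal P$ can be brought into $\mathcal P$ by a single change at no more than two positions: the position of $c$, or either position of a repeated color. Hence $R\ge1-p\ge S/(2+S)\ge S/(1+3S)$. ∎

*Proof of Lemma 10.* Permute $x_i$ so that a largest entry is at color $i$ and a smallest entry is at color $q$. Then $a_i\le\varepsilon_i$ for $i\le d$. Also $x_{i,q}\le\varepsilon_i/d\le\varepsilon_i/2$, so $a_q>0$ and $a_q\ge1-S/2$. Therefore
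$$1-f_q\le\frac{S}{S+a_q}\le\frac S{1+S/2}. \qquad ∎$$

## 5 Away from freezing: proof of Lemma 11

The potential below and its descent inequality (3) are due to [WXY], who use the averaging in logarithmic coordinates of [BBBR]. To keep the paper self-contained, we give a shorter proof of (3) for $q=d+1$, following their outline.

Let $\theta=1/d$ and $\gamma=\frac32(1+\theta)$. Write $\langle\cdot\rangle$ for the average over colors. For a positive vector $x$, put
$$\Phi(x)=\log\langle x^\gamma\rangle-\gamma\langle\log x\rangle .$$
This function is scale invariant and convex in $\log x$. It is nonnegative and vanishes only on constant vectors. Let $x^*=f(x,\dots,x)$. We claim that every positive, nonuniform probability vector satisfies
$$\Phi(x^*)<\Phi(x). \tag{3}$$

*Proof of Lemma 11 from (3).* After one application of $f$, all entries are at least $\varepsilon_0^d/q$, so $\Phi\le b$ for some $b=b(\varepsilon_0)$. Choose $a\in(0,b)$ so that $\Phi(x)\le a$ forces all entries of $x$ to be within $\delta$ of $1/q$. The probability vectors with $a\le\Phi\le b$ form a compact set, on which $\Phi(x)-\Phi(x^*)\ge\kappa$ for some $\kappa>0$.

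Up to an additive constant, $\log f(x_1,\dots,x_d)$ is the average of the vectors $\log x_i^*$. By convexity, inputs with $\Phi\le t\le b$ give an output with $\Phi\le\max(a,t-\kappa)$. The lemma follows by iterating. ∎

*Proof of (3).* Put $\xi_c=qx_c$ and $\eta=\eta(\xi)=(q-\xi)/d$. Then $\eta(\xi_c)$ is the mean of the other $d$ coordinates, and $x^*_c\propto\eta(\xi_c)^d$. Define
$$A=\langle\xi^\gamma\rangle,\qquad B=\langle\eta^{d\gamma}\rangle,\qquad D=\gamma\langle d\log\eta-\log\xi\rangle,\qquad s=\Big(\int_0^1A^tB^{1-t}\,dt\Big)^{-1}.$$
Jensen's inequality gives $A,B\ge1$, so $0<s\le1$. Since $\log A-\log B=s(A-B)$,
$$\Phi(x)-\Phi(x^*)=s(A-B)+D=\langle G_s(\xi)\rangle,$$
where
$$G_s(\xi)=s(\xi^\gamma-\eta^{d\gamma})+\gamma(d\log\eta-\log\xi),\qquad G_s(1)=0.$$

**Step 1: $G_s$ is convex on $(0,1]$.** We have
$$G_s''/\gamma=s\big[(\gamma-1)\xi^{\gamma-2}-(\gamma-\theta)\eta^{d\gamma-2}\big]+\xi^{-2}-\theta\eta^{-2}.$$
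It suffices to treat $s=0$ and $s=1$. The first case is clear, as $\xi\le1\le\eta$.

For the second, $(\gamma-1)\xi^{\gamma-2}+\xi^{-2}$ is decreasing on $(0,1]$ because $(\gamma-1)(\gamma-2)<2$. Also $\xi\le\eta^{-d}$ by AM–GM. With $w=\eta^{d\gamma/3}\ge1$, this gives
$$\eta^2G_1''/\gamma\ \ge\ w^4-(\gamma-\theta)w^3+(\gamma-1)w-\theta=(w-1)^2\Big(w^2+\tfrac{1-\theta}2w-\theta\Big)\ \ge\ 0 .$$

**Step 2: (3) holds when $x\propto(\lambda,1,\dots,1)$ with $\lambda>1$.** Let $\nu=\theta\lambda+1-\theta$. Then $x^*\propto(\nu^{-d},1,\dots,1)$, and $qe^{\Phi(x)}-qe^{\Phi(x^*)}$ equals
$$W(\lambda)=\lambda^{3/2}+d\lambda^{-3\theta/2}-\nu^{-3d/2}-d\nu^{3/2}.$$
We have $W(1)=W'(1)=0$ and
$$\tfrac43W''=\lambda^{-1/2}-\theta\nu^{-1/2}+(2+3\theta)\lambda^{-2-3\theta/2}-(3+2\theta)\nu^{-2-3d/2}.$$
Concavity gives $\sqrt\nu\ge\theta\sqrt\lambda+1-\theta$, so the first two terms sum to at least $(1-\theta)(\lambda\nu)^{-1/2}$. Since $\lambda<\nu^d$,
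$$\tfrac43W''>(1-\theta)\nu^{-(d+1)/2}+(2+3\theta)\nu^{-2d-3/2}-(3+2\theta)\nu^{-2-3d/2}\ge0,$$
where the last step is weighted AM–GM. Hence $W(\lambda)>0$.

**Step 3: each coordinate $\xi=\xi_c>1$ satisfies $G_s(\xi)+dG_s(\eta)>0$.** Let $A',B',D',s'$ be the quantities attached to the vector $(\xi,\eta,\dots,\eta)/q$. Jensen's inequality on the other $d$ coordinates gives $A\ge A'$ and $B\ge B'$, so $s\le s'$. By Bernoulli's inequality,
$$D'=\frac\gamma q\Big(d^2\log\big(1+\tfrac{\xi-1}{d^2}\big)-\log\xi\Big)\ge0 .$$
The affine function $t\mapsto t(A'-B')+D'$ is therefore nonnegative at $0$, and it is positive at $s'$ by Step 2. So it is positive at $s$, where it equals $(G_s(\xi)+dG_s(\eta))/q$.

**Step 4: summation.** This is the half-convexity argument of [CB]. Suppose $k$ coordinates are at most $1$, and let $z<1$ be their mean. If $\xi_c>1$, then $z\le\eta(\xi_c)<1$. Steps 3 and 1 give
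$$G_s(\xi_c)>-dG_s(\eta(\xi_c))\ge-\frac{\xi_c-1}{1-z}\,G_s(z).$$
The numbers $\xi_c-1$ over these coordinates sum to $k(1-z)$. So these coordinates contribute more than $-kG_s(z)$ to $\sum_cG_s(\xi_c)$. By Step 1, the other $k$ coordinates contribute at least $kG_s(z)$. ∎

## 6 Proof of Theorem 7 and Corollary 2

*Proof of Theorem 7.*

**(4) ⇒ (1).** Let $c_*=\inf_eC(e)>0$. Fix $e$ and $\delta>0$, and take $k=k_0(c_*/8,\delta)$ from Lemma 11. Only finitely many edges $e'$ of $T$ lie $k$ generations below $e$. For large $h$, all of them have $C_h(e')\ge c_*/2$, so by Theorem 8 every vector in $M_h(e')$ has $\varepsilon\ge c_*/8$.

Each vector in $M_{h+k}(e)$ is a $k$-fold iterate of such vectors and of uniform ones. It is therefore within $\delta$ of uniform. Thus $M_h(e)$ shrinks to the uniform vector for every $e$. By formula (2), every Gibbs measure is uniform on each finite subtree, so it is the free measure.

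**(1) ⇒ (2).** Suppose $I_h(v)\not\to0$. A weak limit of the corresponding conditional distributions is a Gibbs measure whose marginal at $v$ is not uniform. It differs from the free measure.

**(2) ⇒ (4).** Suppose some $e=(u,v)$ has $C(e)<1/8$. Then $v\in T$. For any $h\ge1$, Theorem 8 gives $x\in M_h(e)$ with $x_1>3/4$. By symmetry of the colors, there is $y\in M_{h-1}((v,u))$ with $y_1\le1/3$. The two boundary conditions together are extendible, and they give $v$ color $1$ with probability
$$\frac{x_1(1-y_1)}{\sum_cx_c(1-y_c)}\ge\frac12 .$$
So $I_h(v)\ge1/6$ for all $h$.

**(4) ⇒ (3).** Let $\varphi$ have finite energy and vanish off $T$. For $u\in T$, choose $e=(u,v)$ pointing away from $\rho$. Then $C(e)\varphi(u)^2$ is at most the energy of $\varphi$ on the branch of $e$. This energy tends to zero as $u$ moves away from $\rho$.

**(3) ⇒ (4).** Fix $e=(u,v)$. The minimizers in Definition 6 take values in $[0,1]$. A pointwise subsequential limit $\varphi$ of them has $\varphi(u)=1$, vanishes off $T$, and has energy at most $C(e)$ on the branch. Extend it by zero outside the branch. It still has finite energy, so it tends to zero at infinity.

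Let $m_j$ be the average of $\varphi$ over the $d^j$ vertices at depth $j$ below $v$, and let $m_{-1}=1$. Then $m_j\to0$. Two applications of Cauchy–Schwarz give
$$C(e)\ge\sum_{j\ge0}d^j(m_j-m_{j-1})^2\ge\Big(\sum_{j\ge0}d^{-j}\Big)^{-1}=1-\frac1d. \qquad ∎$$

*Proof of Corollary 2.* Let $\varphi$ have finite energy and vanish off $T$. Let $n_\ell=qd^{\ell-1}$ be the size of level $\ell\geq1$ of $\mathbb T_d$, and let $b_\ell^2$ be the energy between levels $\ell$ and $\ell+1$. Let $Y_\ell$ be the value of $\varphi$ at level $\ell$ of a uniformly random ray from $\rho$.

Then $\|Y_{\ell+1}-Y_\ell\|_2=b_\ell/\sqrt{n_{\ell+1}}$, so $Y_\ell$ converges in $L^2$ to some $Y$. If $Y=0$, then
$$\Big(\sum_{v\text{ at level }\ell}\varphi(v)^2\Big)^{1/2}=\sqrt{n_\ell}\,\|Y_\ell\|_2\le\sum_{j\ge\ell}b_j\,d^{-(j+1-\ell)/2}\longrightarrow0 .$$
So to prove WSM it suffices to show that $Y=0$ for every such $\varphi$.

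In (a), $\Pr(Y_\ell\ne0)\to0$, and hence $Y=0$.

In (b), put $L_k=\ell_{k+1}-\ell_k$. Each vertex of $T$ at level $\ell_k$ is joined to its deleted descendant by a path of length $L_k$. All these paths are edge-disjoint, so the energy of $\varphi$ is at least $\sum_kn_{\ell_k}\|Y_{\ell_k}\|_2^2/L_k$. If the series in the corollary diverges, this forces $Y=0$.

If the series converges, define $\psi$ by $\psi(\rho)=0$ and the following increments away from $\rho$. The increment is $1/L_k$ on each edge of the paths of stage $k$, and $0$ on all other edges. The energy of $\psi$ is at most $\sum_kn_{\ell_k}/L_k<\infty$, and $\psi\ge1$ off $T$. So $\max(0,1-\psi)$ has finite energy and vanishes off $T$. It equals $1$ along a ray that, at each level $\ell_k$, steps to a child off the chosen path. Hence WSM fails.

Finally, every branch of this tree contains a missing edge, so $C(e)>0$ for all $e$. By Theorem 8, for large $h$ none of the vectors $x_e$ in formula (2) with $U=\{v\}$ is a point mass. Every color then has positive probability at $v$. ∎

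## 7 Proof of Theorems 3 and 4

*Proof of Theorem 3.* The free measure is invariant. Let $\sigma$ be drawn from any Gibbs measure invariant under parity-preserving automorphisms. For $e=(u,v)$, let $x_h(e)\in M_h(e)$ be the marginal obtained from the colors of $\sigma$ at depth $h$. Call $e$ *$h$-frozen* if $x_h(e)$ is a point mass, which is then located at $\sigma_v$.

*Frozen edges are rare.* If $(u,v)$ is $(h+1)$-frozen, then all its children are $h$-frozen by Lemma 9, and their heads have distinct colors. Fix $v$. Let $N$ count the $h$-frozen edges with tail $v$, and let $N'$ count the $(h+1)$-frozen edges with head $v$.

The $q$ neighbors of $v$ use at most $d$ colors, so two of them share a color. An edge $(u,v)$ can be $(h+1)$-frozen only if $u$ is one of these two. Hence $N'\le2$. Moreover, $N'=1$ implies $N\ge d$, and $N'=2$ implies $N=q$. In all cases $N'\le(2/q)N$. Taking expectations and using invariance, we see that each edge is $h$-frozen with probability at most $(2/q)^h$.

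*Other edges are quantitatively unfrozen.* If $e$ is not $h$-frozen, then $\varepsilon(x_h(e))\ge1/(4h)$. Indeed, if all its children are $(h-1)$-frozen, then $x_h(e)$ is uniform on at least two colors. Otherwise Lemma 9 and induction give $1/\varepsilon\le4+4(h-1)$.

*Conclusion.* Fix $\delta>0$ and let $k_0=k_0(1/12,\delta)$. For large $H$, put $k=\lceil\log_dH\rceil$ and $h=H-k-k_0$. The probability that some edge $k+k_0$ generations below $e$ is $h$-frozen is at most $d^{k+k_0}(2/q)^h$, which tends to zero as $H\to\infty$.

If there is no such edge, all these edges have $1/\varepsilon\le4H$. By Lemma 9, inputs with $1/\varepsilon\le t$ give an output with $1/\varepsilon\le4+t/d$. After $k$ steps we have $1/\varepsilon\le8+4H/d^k\le12$. Lemma 11 then puts $x_H(e)$ within $\delta$ of uniform.

So $x_H(e)$ tends to the uniform vector in probability. By formula (2), the measure is the free one. ∎

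*Proof of Theorem 4.* We may assume that $G$ is connected and that $\delta$ is small. It suffices to obtain an error of $O_q(\delta n)$. We delete a few edges to enforce mixing, count colorings as in [BG], and then restore the edges.

Choose the following parameters in order:

- $r$ with $(4r+2)d^{-r}\le\delta$;
- $p=\delta/(q(4r+2))$;
- $R$ with $2(1-p)^{d^R}\le p$;
- $k=k_0(1/(4R+4),\delta)$;
- $g$ large in terms of all of these.

*Deleting edges.* Mark each edge independently with probability $p$. Let $F$ consist of the marked edges, together with each edge that has, in some direction, $R$ complete and unmarked generations of descendants. The expected size of $F$ is at most $2pm\le pqn$. Fix an outcome with $|F|\le pqn$, and put $H=G-F$.

In any subgraph of $H$, every directed edge has a missing edge within $R$ generations. So $C_R\ge1/(R+1)$, and by Theorem 8 all vectors in $M_R$ have $\varepsilon\ge1/(4R+4)$.

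*Counting.* Add the edges of $H$ one at a time. Adding $uv$ to the current graph $H'$ multiplies $Z$ by $\Pr_{H'}(\sigma_u\ne\sigma_v)$. Condition on all colors at distance at least $R+k$ from $\{u,v\}$ in $H'$. By the girth assumption, $\sigma_u$ and $\sigma_v$ are then independent. By Lemma 11, their laws are within $\delta$ of uniform. Each factor is thus within $\delta$ of $1-1/q$, and
$$\log Z(H)=n\log q+m\log(1-1/q)+O_q(\delta n).$$

*Restoring the edges.* We will find a set $U$ of $O(\delta n)$ vertices that contains the endpoints of $F$, such that every proper coloring of $G-U$ extends to $G$. This finishes the proof, because then
$$Z(G)\le Z(H)\le q^{|U|}Z(G-U)\le q^{|U|}Z(G).$$

Let $K$ be the set of vertices of degree less than $q$. If there are none, let $K$ be a single arbitrary vertex. Take a maximal set $N$ of vertices at distance more than $2r$ from each other and from $K$. The balls of radius $r$ around the vertices of $N$ are disjoint, and each has at least $d^r$ vertices. So $|N|\le n/d^r$.

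Every vertex is within distance $2r$ of $N\cup K$, and $G$ is connected. Hence $|N|$ paths of length at most $4r+1$ suffice to link every vertex of $N$ to $K$. Also join each endpoint of $F$ to $N\cup K$ by a path of length at most $2r$. Let $U$ be the union of all these paths. Then $|U|\le(4r+2)(|N|+|F|)\le2\delta n$, and every component of $G[U]$ meets $K$.

If $G$ is not $q$-regular, each component of $G[U]$ contains a vertex of degree less than $q$. Any coloring of $G-U$ extends greedily, by coloring each component in decreasing order of distance, within the component, from that vertex.

If $G$ is $q$-regular, add the vertex of $K$ to $U$. Then $G[U]$ is connected and $n\ge g$. Pick $w\notin U$. The ball of radius $4r+1$ around $w$ is a tree. Each of its $q\geq3$ branches meets $U$, because a vertex of the branch at distance $2r+1$ from $w$ is within $2r$ of $N\cup K$. Add to $U$ a path from $w$ to its first vertex in $U$ in each of three branches. This costs $O(r)\le\delta n$ vertices.

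Now $G[U]$ contains three internally disjoint paths with common ends, and hence an even cycle. It has no triangles, so some block is neither a clique nor an odd cycle. By the theorem of Borodin [Bor] and Erdős, Rubin and Taylor [ERT], a connected graph with such a block can be colored from any lists whose sizes are at least the degrees. The colors left available by a coloring of $G-U$ form such lists. ∎
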